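# Party Lists Determine the Long-Horizon Price of Proportionality in Temporal Voting up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much welfare is lost when a sequence of collective decisions must represent groups of voters proportionally. Earlier work on temporal voting measures this loss for utilitarian welfare. We treat all monotone, symmetric and homogeneous welfare functions at once, in elections with $n$ voters, $\ell\ge n$ rounds and nonempty ballots.

Our main result is that, for $\ell\ge n^2$ and every such function, the prices of PJR, EJR and EJR+ equal, up to an absolute constant, the price of dividing the rounds proportionally among disjoint parties. A single polynomial-time rule attains this bound without knowing the welfare function, whereas Proportional Approval Voting does not. On shorter horizons, our upper bound grows by a factor $O(\log(2+n^2/\ell))$. When $\ell$ is a multiple of $n$ or at least $n^2$, the price for the $p$-mean is $\Theta(n^{|p|/(1+|p|)})$ for each fixed $p$.

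We also prove a converse for PJR. Suppose that a $\delta$-fraction of the ballots must be changed to split the electorate into permanent, disjoint blocs, and that $\ell$ exceeds a large constant times $\delta^{-2}n\log n$. Then PJR costs only $O(1/\delta)$ for every such welfare function. This fails for EJR.

## 1 Introduction

A platform that features one creator each day, or a community that funds one activity each week, can compensate the losers of one decision in later decisions. The *temporal voting* model describes such settings: in each of $\ell$ rounds, $n$ voters submit approval ballots and one candidate is selected. The axioms JR, PJR, EJR and EJR+ give increasingly strong guarantees to groups of voters who often agree [Bulteau et al., 2021; Chandak et al., 2024; Phillips et al., 2025].

Teh [2026a] initiated the study of what these guarantees cost. The *price* of an axiom is the worst-case ratio between the optimal welfare and the best welfare that the axiom permits. For utilitarian welfare, Teh shows that the price of JR tends to $1$ on long horizons. The prices of the three stronger axioms lie between $\Omega(\sqrt n)$ and $n$ when $\ell$ is a multiple of $n$. That paper closes by asking what happens for other objectives, and whether the separation between the axioms is inherent or comes from special constructions.

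The lower bound behind this separation uses a *party-list* election, in which the voters form disjoint parties and each party always approves only its own candidate. Such elections use none of the richness of the model. In general, cohesive groups overlap, form and dissolve over time, and exponentially many of them may have claims. One might expect this to make proportionality much more expensive, at least for objectives that are sensitive to how satisfaction is distributed.

We therefore ask two questions. (1) Is there any welfare objective for which general temporal elections are substantially worse than party lists? (2) Can proportionality be expensive in an election that does not resemble a party list?

### 1.1 Our Contributions

Throughout, ballots are nonempty and $\ell\ge n$, as in Teh's price bounds. Welfare functions are monotone, symmetric and homogeneous. They need not be concave or separable.

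In Section 3, we answer the first question negatively for long horizons. For a welfare function $W$, let $\mathcal A(W)$ be the worst-case loss from dividing a divisible resource proportionally among disjoint parties. This quantity involves no candidates, rounds or ballots. We prove that for $\ell\ge n^2$, the prices of PJR, EJR and EJR+ are all $\Theta(\mathcal A(W))$, with constants independent of $W$, $n$ and $\ell$. The upper bound is attained by one polynomial-time rule for all $W$ simultaneously. Thus a designer who commits to proportionality need not also choose a welfare objective in order to obtain a worst-case guarantee of optimal order. For general $\ell\ge n$, the rule loses at most $O(\log(2+n^2/\ell))\cdot\mathcal A(W)$.

In Section 4, we determine the prices for $p$-means, for the average of the $k$ worst-off voters, and for Gini welfare, whenever $\ell$ is a multiple of $n$ or at least $n^2$. For Nash welfare, the price is $1+O(n/\ell)$. Local search for Proportional Approval Voting (PAV) suffices for these objectives. We show that it does not suffice for the general theorem.

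In Section 5, we answer the second question. If an election is $\delta$-far from having permanent, disjoint blocs and $\ell\ge(400/\delta)^2n\ln(2n)$, then PJR costs at most $400/\delta$ for every welfare function. In contrast, EJR can cost $\Omega(\sqrt n)$ even when $\delta$ is close to $1$.

### 1.2 Related Work

**Temporal voting.** The closest work is that of Teh [2026a], whose framework we use. Elkind et al. [2024] bound the price of an *individual* proportionality axiom for utilitarian and egalitarian welfare, and extend some of their results to $p$-means. Our rule builds on local search for PAV, which was introduced by Aziz et al. [2018] and analyzed in the temporal model by Chandak et al. [2024] and Phillips et al. [2025]. Teh [2026b] and Baychkov [2026] modify the PAV score for other purposes, namely a stronger temporal axiom and affordable committees.

**Welfare-proportionality tradeoffs.** For committee elections, utilitarian welfare and coverage are studied by Lackner and Skowron [2020], Elkind et al. [2022], and Brill and Peters [2024]. For divisible outcomes, prices of order $\sqrt n$ for utilitarian welfare and of order $n$ for egalitarian welfare appear in Bertsimas et al. [2011] and Tang et al. [2020], respectively; see also Michorzewski et al. [2020]. Our upper bounds in Section 4 follow their method of exploiting the first-order optimality condition of the Nash product. These works analyze particular objectives, and we are not aware of an earlier reduction to party lists that holds for general ones.

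**Simultaneous optimization.** Goel and Meyerson [2006] approximate all symmetric concave objectives at once by mixing solutions tailored to geometrically spaced thresholds. Lemma 3.4 uses a mixture of this kind.

## 2 Preliminaries

A temporal election $E$ has a candidate set $P$, voters $N=[n]$ with $n\ge2$, and $\ell\ge n$ rounds. Voter $i$ approves the set $s_{i,r}\subseteq P$ in round $r$. All elections in this paper are *complete*, meaning that every $s_{i,r}$ is nonempty. We write $a:=\ell/n$.

An outcome is a sequence $\mathbf o\in P^\ell$. For a nonempty group $S\subseteq N$, let $\mathrm{sat}_S(\mathbf o)$ count the rounds $r$ in which some member of $S$ approves $o_r$. We write $\mathrm{sat}_i$ for $\mathrm{sat}_{\{i\}}$.

Let $V$ be the set of vectors $\mathrm{sat}(\mathbf o)=(\mathrm{sat}_i(\mathbf o))_{i\in N}$, and let $\overline V$ be its convex hull. A *lottery* specifies a distribution over candidates for each round. The expected satisfaction vectors of lotteries are exactly the elements of $\overline V$. We write $x_{(k)}$ for the $k$-th smallest entry of a vector $x$, and $t_+:=\max(t,0)$.

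### 2.1 Proportional Representation Axioms

A group $S$ *agrees* in a round if its members approve a common candidate in that round. Let $t_S$ be the number of such rounds.

**Definition 2.1 (JR/PJR/EJR).** Let $d_S:=\lfloor t_S|S|/n\rfloor$. An outcome $\mathbf o$ provides

- *justified representation* (JR) if $\mathrm{sat}_S(\mathbf o)\ge\min(1,d_S)$ for all groups $S$;
- *proportional JR* (PJR) if $\mathrm{sat}_S(\mathbf o)\ge d_S$ for all groups $S$;
- *extended JR* (EJR) if $\max_{i\in S}\mathrm{sat}_i(\mathbf o)\ge d_S$ for all groups $S$.

**Definition 2.2 (EJR+).** A group $S$ is *$(\sigma,\tau)$-cohesive* if there are $\tau$ rounds in each of which some candidate is approved by at least $\sigma$ members of $S$. An outcome provides EJR+ if, for every such group and every round $r$ in which it agrees, some member has satisfaction at least $\lfloor\sigma\tau/n\rfloor$ or all members approve $o_r$.

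It is known that EJR+ $\Rightarrow$ EJR $\Rightarrow$ PJR $\Rightarrow$ JR [Phillips et al., 2025].

### 2.2 Price of Proportional Representation

A *welfare function* is a map $W:\mathbb R_{\ge0}^n\to\mathbb R_{\ge0}$ with $W(1,\dots,1)>0$ that is nondecreasing in each coordinate, invariant under permutations, and satisfies $W(\lambda x)=\lambda W(x)$ for $\lambda>0$. We abbreviate $W(\mathrm{sat}(\mathbf o))$ to $W(\mathbf o)$. For an axiom $\Phi$, let

$$\rho_{W,\Phi}(E):=\frac{\max_{\mathbf o}W(\mathbf o)}{\max\{W(\mathbf o):\mathbf o\text{ provides }\Phi\}}.$$

The price $\mathcal P_W^{n,\ell}(\Phi)$ is the supremum of this ratio over complete elections with $n$ voters and $\ell$ rounds.

Our benchmark ignores time and candidates. Let $\Pi$ be a partition of $N$ into *parties*. A *division* for $\Pi$ is a vector $x\in\mathbb R^n_{\ge0}$ that takes a constant value $x_S$ on each party $S$, with $\sum_{S\in\Pi}x_S\le n$. The *proportional division* $q^\Pi$ assigns to each voter the size of her party.

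**Definition 2.3.** The *apportionment price* of $W$ is

$$\mathcal A(W):=\sup\left\{\frac{W(x)}{W(q^\Pi)}:\ \Pi\text{ is a partition of }N,\ x\text{ is a division for }\Pi\right\}.$$

## 3 Price for General Welfare Functions

Let $\Gamma:=\log_2(2+n^2/\ell)$, and note that $\Gamma<2$ when $\ell\ge n^2$. We make no attempt to optimize constants.

**Theorem 3.1.** *There are an absolute constant $C$ and a polynomial-time rule that, on every complete election with $\ell\ge n$, returns an EJR+ outcome $\mathbf o$ such that*

$$\max_{\mathbf o'}W(\mathbf o')\le C\,\Gamma\,\mathcal A(W)\,W(\mathbf o)\qquad\text{for every welfare function }W.$$

*Conversely, if $n$ divides $\ell$ or $\ell\ge n^2$, then $\mathcal P_W^{n,\ell}(\mathrm{PJR})\ge\mathcal A(W)/16$. In particular, for $\ell\ge n^2$ and every $W$,*

$$\frac{\mathcal A(W)}{16}\le\mathcal P_W^{n,\ell}(\mathrm{PJR})\le\mathcal P_W^{n,\ell}(\mathrm{EJR})\le\mathcal P_W^{n,\ell}(\mathrm{EJR+})\le2C\,\mathcal A(W).$$

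The upper bound follows from a structural result that does not mention welfare. For a vector $v$ on a set of voters and a partition $\Pi$ of that set, define

$$\mathrm{cost}_\Pi(v):=\min_{v'}\sum_{S\in\Pi}\max_{i\in S}v'_i,$$

where $v'$ ranges over the rearrangements of $v$. This is the number of rounds that a party-list election with parties $\Pi$ needs in order to match $v$, up to renaming voters.

**Theorem 3.2.** *Given a complete election with $\ell\ge n$, one can compute in polynomial time an EJR+ outcome $\mathbf o$ and a partition $\Pi$ of $N$ such that*

1. *$\mathrm{sat}_i(\mathbf o)\ge a\,q^\Pi_i/32$ for all $i\in N$, and*
2. *$\mathrm{cost}_\Pi(v)=O(\Gamma\ell)$ for all $v\in V$.*

In other words, every election has a virtual party system. Each voter receives a constant fraction of her party's quota. At the same time, the parties could imitate any outcome of the real election on a horizon that is only $O(\Gamma)$ times longer. We now describe the construction; the proofs are in the appendix.

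### 3.1 Local Search and Stranded Voters

Given positive nonincreasing *marginals* $f_i(1),f_i(2),\dots$ for each voter, the score of an outcome is $\sum_i\sum_{t=1}^{\mathrm{sat}_i(\mathbf o)}f_i(t)$. An outcome is *stable* if no change to a single round raises its score by more than $1/(2\ell^2)$. For polynomially bounded rational marginals of polynomial bit length, local search finds a stable outcome in polynomial time. The next lemma is the standard exchange inequality for such scores.

**Lemma 3.3.** *If $\mathbf o$ is stable and $t_i=\mathrm{sat}_i(\mathbf o)$, then every $v\in\overline V$ satisfies*

$$\sum_iv_if_i(t_i+1)\le\sum_{i:t_i>0}t_if_i(t_i)+\frac1{2\ell}.$$

The PAV score has marginals $f_i(t)=1/t$. Every outcome that is stable for this score provides EJR+ [Phillips et al., 2025, Theorem 3.9]. Fix such an outcome $\mathbf o^\circ$, and put $u_i:=\mathrm{sat}_i(\mathbf o^\circ)+1$. Applying EJR to singletons gives $\mathrm{sat}_i(\mathbf o^\circ)\ge\lfloor a\rfloor\ge1$. Together with Lemma 3.3, this yields

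$$u_i>a,\qquad\mathrm{sat}_i(\mathbf o^\circ)\ge\frac{u_i}2,\qquad\sum_i\frac{v_i}{u_i}\le n+\frac1{2\ell}\quad\text{for all }v\in\overline V.\tag{1}$$

These inequalities suggest placing voter $i$ in a party of size about $u_i/a$. However, there may be too few voters with similar satisfaction to fill such a party.

For $j\ge0$, let *level $j$* consist of the voters with $2^j\le u_i/a<2^{j+1}$. A level $j$ is *full* if it has at least $2^j/128$ voters. A voter in level $j$ is *stranded* if no level $j'$ with $|j-j'|\le5$ is full. Let $T$ be the set of stranded voters, and let $K:=|T|$. Summing a geometric series shows that, for every $t>0$,

$$|\{i:\ i\text{ lies in a level that is not full, and }u_i\le t\}|\le\frac{t}{64a}.\tag{2}$$

Stranded voters can be placed in $O(\log K)$ parties, each of which adds at most $\ell$ to the cost. To avoid this logarithmic loss, we raise their satisfaction by a small multiple of the following vector.

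**Lemma 3.4.** *One can compute in polynomial time a vector $z\in\overline V$ such that $z_{(2k-1)}\ge v_{(k)}^2/(8\ell)$ for all $v\in V$ and all $k\ge1$ with $2k-1\le K$. Here the order statistics are taken over $T$.*

### 3.2 The Rule

We cannot simply spend some rounds on $z$, since the EJR+ constraints may be tight. The key observation is that the stranded voters can pay for these rounds themselves. A stranded voter has too few peers to form a group that is entitled to her current satisfaction, so her weight in the score can safely be reduced.

> **Algorithm 1.**
>
> 1. Compute $\mathbf o^\circ$, $u$, $T$ and $K$ as above.
> 2. If $K\le10^4(1+n^2/\ell)^2$, set $g:=u$ and return $\mathbf o^\circ$.
> 3. Otherwise, set $g:=u+\frac{K}{100n}z$, with $z$ from Lemma 3.4. Let $D$ consist of the $\lceil K/2\rceil$ stranded voters with the largest $u_i$.
> 4. Return a stable outcome for the marginals $f_i(t):=1/w_i(t)+\lambda_i(t)$, where
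>
> $$w_i(t):=\begin{cases}\max(t,2u_i)&\text{if }i\in D,\\ t&\text{otherwise,}\end{cases}\qquad\lambda_i(t):=\frac{64K}{g_i^3}\Big(\frac{g_i}4-t\Big)_+^2.$$

The denominator $w_i$ discounts the voters in $D$. The bonus $\lambda_i$ prevents voter $i$ from falling far below her target $g_i$. The main technical step is to show that the discount outweighs the bonuses, so that exact proportionality survives.

**Lemma 3.5.** *Algorithm 1 returns an EJR+ outcome $\mathbf o$ with $\mathrm{sat}_i(\mathbf o)\ge g_i/16$ for all $i$.*

**Lemma 3.6.** *One can compute in polynomial time a partition $\Pi$ with $q_i^\Pi\le2g_i/a$ for all $i$, and $\mathrm{cost}_\Pi(v)=O(\Gamma\ell)$ for all $v\in V$.*

Together, these two lemmas prove Theorem 3.2. To complete the picture, we note that the vanishing cost of JR also extends to all welfare functions, once $\ell$ is large compared with $n^2$.

**Proposition 3.7.** *If $0<\gamma<1$ and $\ell\ge n^2/\gamma+n$, then $\mathcal P_W^{n,\ell}(\mathrm{JR})\le1/(1-\gamma)$ for every welfare function $W$.*

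## 4 Price for Standard Welfare Functions

We now evaluate the price for three familiar families:

$$M_p(x):=\Big(\frac1n\sum_ix_i^p\Big)^{1/p},\qquad\mathrm{Low}_k(x):=\frac1k\sum_{j\le k}x_{(j)},\qquad\mathrm{Gini}(x):=\frac1{n^2}\sum_{i,j}\min(x_i,x_j).$$

As usual, $M_0$ is the geometric mean (Nash welfare), and $M_p(x)=0$ if $p<0$ and some $x_i=0$. Egalitarian welfare is $\mathrm{Low}_1$, and utilitarian welfare is $M_1=\mathrm{Low}_n$ up to scaling.

**Theorem 4.1.** *Let $\Phi\in\{\mathrm{PJR},\mathrm{EJR},\mathrm{EJR+}\}$, and suppose that $n$ divides $\ell$ or $\ell\ge n^2$. Then both $\mathcal A(W)$ and $\mathcal P_W^{n,\ell}(\Phi)$ have the following orders.*

| Welfare function $W$ | Order |
|---|---|
| $M_p$, for fixed real $p\ne0$ | $\Theta\big(n^{\lvert p\rvert/(1+\lvert p\rvert)}\big)$ |
| $\mathrm{Low}_k$, uniformly in $k\in[n]$ | $\Theta(n/\sqrt k)$ |
| $\mathrm{Gini}$ | $\Theta(n^{1/3})$ |

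*Moreover, $\mathcal P_{M_0}^{n,\ell}(\Phi)=1+O(n/\ell)$. All the upper bounds hold for every $\ell\ge n$ and are attained by $\mathbf o^\circ$.*

The exponent is symmetric around Nash welfare. For instance, proportionality is as costly for the harmonic mean as for the arithmetic mean. For $p>0$ the loss arises because small parties must be served. For $p<0$ it arises because a large party must be served.

Theorem 4.1 might suggest that PAV itself satisfies the guarantee of Theorem 3.1. It does not, even when its score is maximized exactly.

**Proposition 4.2.** *For infinitely many $n$ there is a welfare function $W$ with the following property. For every $\ell\ge n^2$, some complete election with static preferences has*

$$\frac{\max_{\mathbf o'}W(\mathbf o')}{W(\mathbf o)}=\Omega\left(\sqrt{\frac{\log n}{\log\log n}}\right)\cdot\mathcal A(W)$$

*for every outcome $\mathbf o$ that maximizes the PAV score.*

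## 5 Elections Far from Party Lists

We next ask, in the spirit of stability theorems in extremal combinatorics, whether every expensive election resembles a party list.

A *bloc election* is one whose voters can be partitioned so that, in every round, each part agrees and no candidate is approved by voters from two different parts. Up to renaming candidates and deleting redundant ones, this is a party-list election. An election is *$\delta$-far* if at least $\delta n\ell$ of its approval sets must be replaced to obtain a bloc election. The replacements may use new candidates.

**Theorem 5.1.** *Let $0<\delta\le1$, and let $E$ be a complete $\delta$-far election with $\ell\ge(400/\delta)^2n\ln(2n)$. For every outcome $\mathbf o^*$, there exists a PJR outcome $\mathbf o$ with*

$$\mathrm{sat}_i(\mathbf o)\ge\frac\delta{400}\,\mathrm{sat}_i(\mathbf o^*)\qquad\text{for all }i\in N.$$

*Consequently, $\rho_{W,\mathrm{PJR}}(E)\le400/\delta$ for every welfare function $W$.*

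The proof shows that all PJR demands can be exceeded in expectation by a factor $1+\Omega(\delta)$. Otherwise, a dual solution reveals the blocs. The surplus is then spent on $\mathbf o^*$.

The next result shows that the order $1/\delta$ is optimal down to $\delta$ of order $n^{-1/2}$, and that the theorem does not extend to EJR.

**Proposition 5.2.** *Suppose that $n$ divides $\ell$. Let $k=\lceil\sqrt n\rceil$, and let $h$ be an integer with $\max(4,k)\le h\le n-k$. There is a complete election $E$ that is $\delta$-far for $\delta=(h-2)/n$ and has $\rho_{M_1,\mathrm{PJR}}(E)\ge1/(8\delta)$. For $h=n-k$, it also has $\rho_{M_1,\mathrm{EJR}}(E)\ge n/(4k)$.*

## 6 Conclusion

For complete elections with $\ell\ge n^2$, overlapping groups and changing preferences raise the worst-case price of PJR, EJR and EJR+ by at most a constant factor over party lists. This holds for every monotone, symmetric and homogeneous objective, and one efficient rule achieves it for all of them. Away from party lists the axioms behave differently: on long horizons PJR becomes cheap, while EJR need not.

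Two questions remain open. We do not know whether the factor $\Gamma$ can be removed when $n\le\ell\ll n^2$; Theorem 4.1 removes it for the standard objectives. In addition, Theorem 5.1 is an existence result, and a polynomial-time version would be valuable.

# Appendix

## A Omitted Proofs in Section 3

### A.1 Proof of Theorem 3.1

**Upper bound.** Take $\mathbf o$ and $\Pi$ from Theorem 3.2. Let $v\in V$ be nonzero, and let the rearrangement $v'$ attain $\kappa:=\mathrm{cost}_\Pi(v)$. The values $x_S:=(n/\kappa)\max_{i\in S}v'_i$ form a division, and $v'\le(\kappa/n)x$. Hence

$$W(v)\le\frac\kappa nW(x)\le\frac\kappa n\mathcal A(W)W(q^\Pi)\le\frac{32\kappa}{\ell}\mathcal A(W)W(\mathbf o).$$

Since $\kappa=O(\Gamma\ell)$, the bound follows.

**Lower bound.** Fix a partition $\Pi$ and a division $x$. Merge singleton parties in pairs until at most one singleton remains. The resulting partition $\Pi'$ has at most $(n+1)/2\le3\ell/4$ parties, and $q^{\Pi'}\le2q^\Pi$. Giving each merged party the larger of its two values yields a division $x'\ge x$ for $\Pi'$.

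Consider the party-list election with parties $\Pi'$. We can give each party $S$ at least $\lceil ax'_S/4\rceil$ rounds, because these numbers sum to at most $\ell/4+3\ell/4$. The optimal welfare is therefore at least $(a/4)W(x)$.

A PJR outcome gives each party $S$ at least $\lfloor a|S|\rfloor$ rounds. If $n$ divides $\ell$, this uses all the rounds. If $\ell\ge n^2$, fewer than $n\le a$ rounds are left over. In both cases, $S$ wins at most $2a|S|$ rounds, so the welfare is at most $4aW(q^\Pi)$. The ratio is thus at least $W(x)/(16W(q^\Pi))$. Taking the supremum over $\Pi$ and $x$ completes the proof. ∎

### A.2 Proof of Lemma 3.3

By linearity, we may assume that $v=\mathrm{sat}(\mathbf o')$ for an outcome $\mathbf o'$. Let $X_r$ and $Y_r$ be the sets of voters who approve $o'_r$ and $o_r$, respectively, in round $r$. Replacing $o_r$ by $o'_r$ changes the score by

$$\sum_{i\in X_r\setminus Y_r}f_i(t_i+1)-\sum_{i\in Y_r\setminus X_r}f_i(t_i)\ \ge\ \sum_{i\in X_r}f_i(t_i+1)-\sum_{i\in Y_r}f_i(t_i),$$

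because the marginals are nonincreasing. The left-hand side is at most $1/(2\ell^2)$. Summing over all rounds gives the claim. ∎

### A.3 Proof of Lemma 3.4

Let $H:=\lceil\log_2\ell\rceil$. For $h\in[H]$, put $\theta_h:=2^{-h}\ell$, and let $z^h\in\overline V$ minimize the shortfall $\sum_{i\in T}(\theta_h-z^h_i)_+$. This is a linear program over lotteries. Define

$$z:=\sum_{h=1}^H2^{-h}z^h+2^{-H}z^H\in\overline V.$$

Fix $v$ and $k$. The claim is trivial if $v_{(k)}=0$. Otherwise $1\le v_{(k)}\le\ell$, so some $h\in[H]$ satisfies $\theta_h\le v_{(k)}\le2\theta_h$.

The shortfall of $v$, and hence that of $z^h$, is at most $(k-1)\theta_h$. At most $2k-2$ voters in $T$ can therefore have $z_i^h\le\theta_h/2$. It follows that

$$z_{(2k-1)}\ge2^{-h}\cdot\frac{\theta_h}2=\frac{\theta_h^2}{2\ell}\ge\frac{v_{(k)}^2}{8\ell}.\qquad∎$$

### A.4 Proof of Lemma 3.5

If the algorithm stops in Step 2, the claim follows from (1). Assume that it does not. Since $n/a=n^2/\ell$ and $K\le n$, we then have

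$$1+\frac na<\frac K{10^4},\qquad\frac n{a^2}=\frac{(n/a)^2}{n}<10^{-4},\qquad a>100.\tag{3}$$

The marginals in Step 4 are positive, nonincreasing and at most $1+4n$, so local search runs in polynomial time. Let $\mathbf o$ be its output, and put

$$y_i:=\mathrm{sat}_i(\mathbf o)+1,\qquad w_i:=w_i(y_i),\qquad\Lambda:=\frac12\sum_ig_i\lambda_i(y_i),\qquad B:=\max_{v\in\overline V}\sum_iv_if_i(y_i).$$

**Step 1: three inequalities.** We first bound the right-hand side of Lemma 3.3. The function $t\mapsto t/w_i(t)$ is nondecreasing. Moreover, $\lambda_i(y_i-1)=0$ unless $y_i-1<g_i/4$. Since $(t+1)_+^2\le2t_+^2+2$, we obtain

$$(y_i-1)\lambda_i(y_i-1)\le\frac{g_i}4\Big(2\lambda_i(y_i)+\frac{128K}{g_i^3}\Big)\le\frac{g_i\lambda_i(y_i)}2+\frac{32K}{a^2}.$$

By (3), $32Kn/a^2+1/(2\ell)\le K/250$. Lemma 3.3 thus gives

$$B\le\sum_i\frac{y_i}{w_i}+\Lambda+\frac K{250}.\tag{4}$$

Next, $\mathrm{sat}_i(\mathbf o^\circ)\ge a/2$ implies $g\le(1+2/a)\,\mathrm{sat}(\mathbf o^\circ)+\frac K{100n}z$. Let $\xi:=2/a+K/(100n)$. As $g\ge u$, we get

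$$\sum_i\frac{u_i}{w_i}+2\Lambda\le\sum_ig_if_i(y_i)\le(1+\xi)B.\tag{5}$$

Finally, applying (1) to $\mathrm{sat}(\mathbf o)$ and using $u_i>a$ gives

$$\sum_i\frac{y_i-u_i}{u_i}\le1+\frac na\le\frac K{10^4}.\tag{6}$$

**Step 2: combining the inequalities.** By (3), $\xi\le0.03$ and $\xi n\le0.0102K$. Since $y_i\le w_i$, inequalities (4) and (5) imply $B\le1.004n+0.515B$. Hence $B\le3n$, and $\xi B\le0.031K$.

Write the right-hand side of (5) as $B+\xi B$, bound the first term using (4), and add (6). This yields

$$\Lambda+\sum_i\varphi_i\le\frac K{25},\qquad\text{where }\varphi_i:=(y_i-u_i)\Big(\frac1{u_i}-\frac1{w_i}\Big).\tag{7}$$

Let $x_i:=y_i/u_i$. Each voter falls into one of two cases.

- If $i\in D$ and $x_i<2$, then $w_i=2u_i$. Thus $\varphi_i=(x_i-1)/2\ge-1/2$, and $y_i/w_i-\varphi_i=1/2$.
- Otherwise $w_i=y_i$, and $\varphi_i=(x_i-1)^2/x_i\ge0$. If in addition $x_i\ge2$, then $\varphi_i\ge1/2$.

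Consequently, $y_i/w_i-\varphi_i$ is at most $1/2$ for $i\in D$, and at most $1$ for all other voters. By (4) and (7),

$$B\le\sum_i\Big(\frac{y_i}{w_i}-\varphi_i\Big)+\frac K{25}+\frac K{250}\le n-\frac K4+\frac K{25}+\frac K{250}<n.\tag{8}$$

The same case distinction, applied to (7), gives

$$\Lambda+\frac12|\{i:x_i\ge2\}|\le\frac{|D|}2+\frac K{25}\le\frac K2.\tag{9}$$

**Step 3: the targets are nearly met.** Voter $i$ contributes $32K(g_i/4-y_i)_+^2/g_i^2$ to $\Lambda$. By (9), this is at most $K/2$, so $y_i\ge g_i/8$. Since $g_i>a>100$, it follows that $\mathrm{sat}_i(\mathbf o)=y_i-1\ge g_i/16$.

**Step 4: EJR+.** Let $d\ge1$ be an integer, and let $S$ be a group whose members all have satisfaction below $d$. Then $y_i\le d$ for all $i\in S$. We claim that

$$\sum_{i\in S}v_i<nd\qquad\text{for every }v\in V.\tag{10}$$

By (8), $\sum_iv_i/w_i<n$. This proves (10) if $w_i\le d$ for all $i\in S$.

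Otherwise, some $j\in S\cap D$ has $2u_j>d$. By Step 3, every $i\in S$ satisfies $u_i\le g_i\le8y_i\le8d$. Let $S':=\{i\in S:w_i>d/2\}$. We count its members in two parts.

- A member $i$ with $x_i<2$ has $w_i\le2u_i$, so $d/4<u_i\le8d$. Since $d/2<u_j\le8d$, the ratio $u_i/u_j$ lies in $(1/32,16)$. The levels of $i$ and $j$ therefore differ by at most $5$. As $j$ is stranded, the level of $i$ is not full. By (2), there are at most $d/(8a)$ such members.
- By (9), at most $K$ members have $x_i\ge2$. Since $j\in D$, at least $K/2$ stranded voters have $u_i\le u_j\le8d$. So (2) gives $K\le d/(4a)$.

Thus $|S'|\le3d/(8a)$, and $\sum_{i\in S'}v_i\le\ell|S'|\le3nd/8$. The other members of $S$ contribute at most $(d/2)\sum_iv_i/w_i<nd/2$. This proves (10).

If $S$ is $(\sigma,\tau)$-cohesive, then some $v\in V$ has $\sum_{i\in S}v_i\ge\sigma\tau\ge n\lfloor\sigma\tau/n\rfloor$. By (10), some member of $S$ has satisfaction at least $\lfloor\sigma\tau/n\rfloor$. Hence $\mathbf o$ provides EJR+. ∎

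### A.5 Proof of Lemma 3.6

We partition $N\setminus T$ and $T$ separately. The total cost is at most the sum of the two costs. Fix $v\in V$; the partitions will not depend on it.

**Voters who are not stranded.** Assign each such voter to a full level within distance $5$ of her own, choosing her own level whenever it is full. A full level $j$ then receives at least $b_j:=\lceil2^j/128\rceil$ voters. Split these voters into parties with sizes between $b_j$ and $2b_j-1$.

A member $i$ of such a party satisfies $2^{j-5}\le u_i/a<2^{j+6}$. The size $q_i$ of her party therefore satisfies

$$\frac{u_i}{2^{13}a}\le q_i\le\frac{2^j}{64}+1\le\frac{2u_i}a\le\frac{2g_i}a.$$

By (1), $\sum_{i\notin T}v_i/q_i\le2^{13}a(n+1)\le2^{14}\ell$. This sum equals the sum, over the parties, of the average entry of $v$ in each party.

Order the parties by increasing size, and reassign the entries $(v_i)_{i\notin T}$ to them in increasing order. By the rearrangement inequality, the sum of averages does not increase. Now the largest entry of each party is at most the average entry of the next party, and the largest entry of the last party is at most $\ell$. The cost is therefore at most $(2^{14}+1)\ell$.

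**Stranded voters.** Assume that $K\ge1$. From now on, order statistics are taken over $T$. List $T$ in order of increasing $g_i$. Repeatedly take the first remaining voter $i$, and form a party from the first $\lceil g_i/a\rceil$ remaining voters, or from all of them if fewer remain. Since $g_i>a$, every member $i'$ of this party has party size at most $2g_i/a\le2g_{i'}/a$.

Suppose that $R$ parties are formed, starting at positions $1=k_1<\dots<k_R\le K$. Let $\gamma_h:=g_{(k_h)}/a$. As $g\ge u$, inequality (2) gives $k_h\le\gamma_h$. For $h<R$, it follows that $k_{h+1}=k_h+\lceil\gamma_h\rceil\ge2k_h$. Hence

$$R\le1+\log_2K,\qquad\gamma_h\le k_{h+1}\le2^{h+1-R}K\quad\text{for }h<R.\tag{11}$$

If the algorithm stops in Step 2, then $R=O(\Gamma)$, and the cost is at most $R\ell=O(\Gamma\ell)$.

Otherwise $g\ge\frac K{100n}z$, which gives $z_{(k_h)}\le100\ell\gamma_h/K$ for every $h$. Assign the entries $(v_i)_{i\in T}$ to the list in increasing order. For $h\le R-3$, the largest entry of party $h$ is at most $v_{(k_{h+1})}$. Since $2k_{h+1}-1\le k_{h+2}$, Lemma 3.4 and (11) imply

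$$v_{(k_{h+1})}^2\le8\ell\,z_{(k_{h+2})}\le\frac{800\ell^2\gamma_{h+2}}K\le800\ell^2\,2^{h+3-R}.$$

Each of the last three parties costs at most $\ell$. The cost is thus at most $3\ell+\sqrt{800}\,\ell\sum_{t\ge0}2^{-t/2}\le100\ell$. ∎

### A.6 Proof of Proposition 3.7

Start with an outcome that maximizes $W$. Protect every round that satisfies a voter whose total satisfaction is below $n/\gamma$. At most $n^2/\gamma$ rounds are protected, so at least $n$ are not.

Overwrite $n$ unprotected rounds so that each voter is satisfied in one of them. The new outcome provides JR. Voters who were below $n/\gamma$ lose nothing. Every other voter loses at most $n$, which is at most a $\gamma$-fraction of her satisfaction. The claim follows by monotonicity and homogeneity. ∎

## B Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Call a pair $(x,q)$ *admissible* if $x\in[0,n]^n$, $q\in[1,\infty)^n$ and $\sum_ix_i/q_i\le n$. Suppose that $W(x)\le\alpha W(q)$ for all admissible pairs.

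Every division $x$ for $\Pi$ forms an admissible pair with $q^\Pi$, so $\mathcal A(W)\le\alpha$. By (1), the pair $(v/(2a),u/a)$ is also admissible for every $v\in V$. Hence $W(v)\le2\alpha W(u)\le4\alpha W(\mathbf o^\circ)$. By the lower bound in Theorem 3.1, it remains to find such an $\alpha$ and a division of matching ratio for each objective.

**Positive $p$.** Let $r:=p/(1+p)$. Hölder's inequality gives

$$\frac1n\sum_ix_i^r\le\Big(\frac1n\sum_i\frac{x_i}{q_i}\Big)^r\Big(\frac1n\sum_iq_i^p\Big)^{1-r}\le M_p(q)^r\le M_p(q)^p.$$

Since $x_i^p\le n^{p-r}x_i^r$, we may take $\alpha=n^{p/(1+p)}$.

For the lower bound, take one party of size $k:=\lceil n^{1/(1+p)}\rceil$, make the other voters singletons, and give the whole resource to that party. The $p$-th power of the ratio is at least $kn^p/(k^{1+p}+n)\ge(n/k)^p/2$.

**Negative $p$.** Write $p=-b$. We may assume that all $x_i$ are positive. The pair $\big((n/q_i)_i,(n/x_i)_i\big)$ is again admissible. Applying the previous case to this pair and the exponent $b$ yields $M_{-b}(x)\le n^{b/(1+b)}M_{-b}(q)$.

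For the lower bound, take $k:=\lceil n^{1/(1+b)}\rceil$ singletons and put any other voters in one party. Give $n/(2k)$ to each singleton and $n/2$ to that party. Then $\sum_i(q_i^\Pi)^{-b}\ge k$, whereas

$$\sum_ix_i^{-b}\le(2/n)^b(k^{1+b}+n)\le2k(2k/n)^b.$$

The ratio is therefore at least $2^{-1/b}n/(2k)$.

**The $k$ worst-off voters.** Let $X$ consist of the $k$ voters with the smallest $q_i$, and let $Q:=\sum_{i\in X}q_i\ge k$. By the Cauchy–Schwarz inequality,

$$k\,\mathrm{Low}_k(x)\le\sum_{i\in X}x_i\le\Big(\sum_{i\in X}\frac{x_i}{q_i}\Big)^{1/2}\Big(\sum_{i\in X}x_iq_i\Big)^{1/2}\le n\sqrt Q\le\frac{nQ}{\sqrt k}.$$

So we may take $\alpha=n/\sqrt k$.

For the lower bound, let $r:=\lfloor\sqrt k\rfloor$. Take one party of size $r$, one of size $n-k$ (if $k<n$), and $k-r$ further singletons. Give $n/2$ to each of the first two parties. The $k$ smallest entries of $x$ sum to $rn/2$, and those of $q^\Pi$ sum to at most $r^2+k\le2k$. The ratio is at least $n/(8\sqrt k)$.

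**Gini welfare.** For $\theta\in[0,n]$, let $X_\theta:=\{i:x_i>\theta\}$, $\beta_\theta:=|X_\theta|/n$ and $\omega_\theta:=\sum_{i\in X_\theta}1/q_i$. Then $\mathrm{Gini}(x)=\int_0^n\beta_\theta^2\,d\theta$ and $\int_0^n\omega_\theta\,d\theta\le n$.

If $X_\theta$ is nonempty, at least half of its members have $q_i\ge\beta_\theta n/(2\omega_\theta)$. Hence $\mathrm{Gini}(q)\ge\beta_\theta^3n/(8\omega_\theta)$. Since also $\mathrm{Gini}(q)\ge1$, we get

$$\beta_\theta^2\le4\big(\mathrm{Gini}(q)\,\omega_\theta/n\big)^{2/3}\le4n^{-2/3}\,\mathrm{Gini}(q)\,(1+\omega_\theta).$$

Integrating shows that we may take $\alpha=8n^{1/3}$.

For the lower bound, give the whole resource to one party of size $k:=\lceil n^{2/3}\rceil$, and make the other voters singletons. Then $\mathrm{Gini}(x)=k^2/n$ and $\mathrm{Gini}(q^\Pi)\le1+k^3/n^2\le2k^3/n^2$. The ratio is at least $n/(2k)$.

**Nash welfare.** By (1) and the AM-GM inequality, every $v\in V$ satisfies

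$$M_0(v)\le\Big(1+\frac1{2n\ell}\Big)M_0(u)\le\Big(1+\frac1{2n\ell}\Big)\Big(1+\frac1{\lfloor a\rfloor}\Big)M_0(\mathbf o^\circ).\qquad∎$$

### B.2 Proof of Proposition 4.2

Fix an integer $L\ge3$. Let $m_j:=L^{3j}$ for $0\le j\le L$, and put $\mu:=\sum_{j=0}^Lm_j\le2L^{3L}$. Let $M:=4L^{3L+3}$ and $n:=M+\mu$. Then $M\ge n/2$ and $L=\Theta(\log n/\log\log n)$. Define

$$W(x):=\min\Big\{\mathrm{Low}_L(x),\ \max\Big(x_{(1)},\ \max_{j\in[L]}\frac{x_{(m_j)}}{Lm_j}\Big)\Big\}.$$

This is a welfare function with $W(1,\dots,1)=1$. We show that $\mathcal A(W)\le n/\sqrt L$, while PAV can lose a factor of $n/32$.

**The apportionment price.** Fix a partition $\Pi$ and a division $x$, and write $q=q^\Pi$. Note that $W(x)\le n$ and $W(q)\ge1$. If $W(q)=\mathrm{Low}_L(q)$, the bound follows from Section B.1. If $W(q)\ge\sqrt L$, it is immediate. In the remaining case, $q_{(m_j)}\le L^{3/2}m_j$ for all $j\in[L]$.

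Suppose for a contradiction that $W(x)>n/\sqrt L$. Call a party *rich* if $x_S>n/\sqrt L$. There are fewer than $\sqrt L$ rich parties. Since $x_{(L)}\ge W(x)$, fewer than $L$ voters lie outside them.

For each $j\in[L]$, at least half of the $m_j$ voters with the smallest $q_i$ therefore belong to rich parties. So some rich party has size in $[m_j/(2\sqrt L),\,L^{3/2}m_j]$. These $L$ intervals are disjoint, so there are at least $L$ rich parties, a contradiction.

**The election.** There are groups $G_0,\dots,G_L$ with $|G_j|=m_j$. The other $M$ voters form $4L$ *teams* of equal size. In every round:

- candidate $b$ is approved by all teams;
- candidate $c_0$ is approved by $G_0$;
- candidate $c$ is approved by $G_1\cup\dots\cup G_L$;
- for $j\in[L]$ and $h\in[4L]$, candidate $c_{j,h}$ is approved by $G_j$ and by all teams except team $h$.

Selecting each of $b$, $c_0$ and $c$ at least $\lfloor\ell/3\rfloor$ times gives welfare at least $\ell/4$.

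Let $\mathbf o$ maximize the PAV score, and let $t_j\ge\lfloor a\rfloor\ge2$ be the satisfaction of the voters in $G_j$. Switching a round from another candidate to $b$ gains at least $M/(4L\ell)$ from some team. It loses $m_j/t_j$ for each group $G_j$ that was satisfied in that round. These losses sum to $\mu$ over all rounds. By optimality, at most $4L\ell\mu/M\le\ell/2$ rounds select a candidate other than $b$.

Every team member thus has satisfaction at least $\ell/2$. Switching a round from $b$ to $c_{j,1}$ cannot help, so $m_j/(t_j+1)\le M/(2L\ell)$ for $j\in[L]$. Since $t_j\ge2$, this gives $\sum_{j=1}^Lm_j/t_j\le3M/(4\ell)$. Switching from $c$ to $b$ would gain at least $M/\ell$, so $c$ is never selected.

For $j\in[L]$, the group $G_j$ is therefore satisfied by some $c_{j,h}$. Switching that round to $b$ shows that $m_j/t_j\ge M/(4L\ell)$, so $t_j\le8Lm_ja$. Switching from $c_0$ to $b$ shows similarly that $t_0\le\ell/M\le2a$. Hence $W(\mathbf o)\le8a$, and the loss is at least $n/32$. ∎

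## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

Let $\varepsilon:=\delta/40$. For each group $S$, let $D_S:=t_S|S|/n$, and note that $D_S\le a|S|$.

**Claim.** *Some lottery satisfies $\mathbb E[\mathrm{sat}_S]\ge(1+\varepsilon)D_S$ for all groups $S$.*

*Proof of Claim.* Suppose not. By the separating hyperplane theorem, there are weights $\omega_S\ge0$ such that

$$\sum_r\pi_r<(1+\varepsilon)\sum_S\omega_SD_S,\qquad\text{where }\pi_r:=\max_{c\in P}\ \sum_{S:\ c\in\bigcup_{i\in S}s_{i,r}}\omega_S.$$

Write $\omega(\mathcal F)$ for the total weight of a family $\mathcal F$ of groups. Let $\mathcal F_i$ be the family of groups that contain $i$, and let $\mathcal F_{i,r}\subseteq\mathcal F_i$ consist of those that agree in round $r$. Scale the weights so that $\max_i\omega(\mathcal F_i)=1$. By completeness, $\pi_r\ge1$ for all $r$.

Put $e_{i,r}:=\pi_r-\omega(\mathcal F_{i,r})\ge0$. Since $n\sum_S\omega_SD_S=\sum_{i,r}\omega(\mathcal F_{i,r})\le n\ell$, we have

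$$\sum_{i,r}e_{i,r}<\varepsilon n\ell.\tag{12}$$

If $i$ and $j$ approve a common candidate in round $r$, then $\omega(\mathcal F_i\cup\mathcal F_j)\le\pi_r$. In this case,

$$\omega(\mathcal F_i\setminus\mathcal F_j)\le e_{j,r}.\tag{13}$$

Call voter $i$ *regular* if $e_{i,r}\le0.1$ in more than half of the rounds. Call her *clean in round $r$* if she is regular and $e_{i,r}\le0.1$; then $\omega(\mathcal F_{i,r})\ge0.9$. By (12), at most $10\varepsilon n\ell$ pairs $(i,r)$ have $e_{i,r}>0.1$, and at most $20\varepsilon n$ voters are not regular. So at most $30\varepsilon n\ell$ voter-round pairs are not clean.

For regular voters, write $i\sim j$ if they approve a common candidate in some round in which both are clean. This relation is reflexive and symmetric.

Suppose that $i\sim j\sim k$. By (13), $\omega(\mathcal F_i\setminus\mathcal F_k)\le0.2$. In every round $r$ in which $i$ is clean, some group in $\mathcal F_{i,r}$ must therefore contain $k$. Thus $i$ and $k$ approve a common candidate in that round. Any two regular voters are both clean in some round, so $i\sim k$. Hence $\sim$ is an equivalence relation, and equivalent voters approve a common candidate in *every* round in which both are clean.

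Partition $N$ into the equivalence classes and singletons for the other voters. For each part $Q$ and round $r$, let $Q_r$ be the set of members who are clean in round $r$. We modify the ballots as follows.

If $Q_r$ is empty, let all members of $Q$ approve only one new candidate, reserved for $Q$. Otherwise, fix $i\in Q_r$. By (13),

$$\sum_{S\in\mathcal F_{i,r}}\omega_S\,|Q_r\setminus S|\le\sum_{j\in Q_r}e_{j,r}.$$

As $\omega(\mathcal F_{i,r})\ge0.9$, some $S\in\mathcal F_{i,r}$ has $|Q_r\setminus S|\le2\sum_{j\in Q_r}e_{j,r}$. Let $c$ be a candidate approved by all of $S$ in round $r$. Keep the ballots of $Q_r\cap S$, which contains $i$, and replace the other ballots of $Q$ by $\{c\}$.

Each part now agrees in every round. Kept ballots from different parts are disjoint, by the definition of $\sim$. Each new ballot either uses a reserved candidate or lies inside a kept ballot of the same part. We have therefore obtained a bloc election. By (12), at most $32\varepsilon n\ell<\delta n\ell$ ballots were replaced, a contradiction. This proves the claim.

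Now choose the candidate of each round $r$ independently:

- with probability $1/2$, pick a uniformly random voter and a candidate she approves;
- with probability $\varepsilon/8$, pick $o^*_r$;
- otherwise, follow the lottery from the claim.

Let $\mu_S$ be the resulting expectation of $\mathrm{sat}_S$. Then

$$\mu_S\ge\frac{a|S|}2+\Big(\frac12-\frac\varepsilon8\Big)(1+\varepsilon)D_S\ge\Big(1+\frac\varepsilon4\Big)D_S.$$

Each $\mathrm{sat}_S$ is a sum of independent indicators, and $a\ge100\varepsilon^{-2}\ln(2n)$ by assumption. The Chernoff bound gives

$$\Pr\big[\mathrm{sat}_S<(1-\varepsilon/5)\mu_S\big]\le e^{-\varepsilon^2\mu_S/50}\le e^{-\varepsilon^2a|S|/100}\le(2n)^{-|S|}.$$

Over all nonempty groups, these probabilities sum to at most $(1+\frac1{2n})^n-1<1$. Some outcome $\mathbf o$ therefore has $\mathrm{sat}_S(\mathbf o)\ge(1-\varepsilon/5)\mu_S\ge D_S$ for every group $S$, and so provides PJR. For each voter $i$,

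$$\mathrm{sat}_i(\mathbf o)\ge\Big(1-\frac\varepsilon5\Big)\frac\varepsilon8\,\mathrm{sat}_i(\mathbf o^*)\ge\frac\delta{400}\,\mathrm{sat}_i(\mathbf o^*).\qquad∎$$

### C.2 Proof of Proposition 5.2

We modify the party-list construction of Teh [2026a]. Preferences are static. A set of $k$ voters approves only a candidate $c$. In a second set of $h$ voters, each pair has a candidate approved by exactly that pair. Each remaining voter approves only a candidate of her own.

In the second set, any two voters agree and no three do. A bloc election can therefore keep at most two of their ballots in each round. So the election is $\delta$-far for $\delta=(h-2)/n\ge h/(2n)$.

Always selecting $c$ gives total satisfaction $k\ell$. An outcome that selects $c$ at most $at$ times gives at most $2\ell+kat$. It thus loses a factor of at least $n/(2n/k+t)\ge n/(2k+t)$.

Under PJR, each of the $n-k-h$ isolated voters wins at least $a$ rounds. We may take $t=k+h$, and the loss is at least $n/(4h)\ge1/(8\delta)$.

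Now let $h=n-k$. Under EJR, every pair in the second set has a member with satisfaction at least $2a$. So all but at most one of these voters reach $2a$. Each round satisfies at most two of them, so they use at least $a(h-1)$ rounds. We may take $t=k+1$, and the loss is at least $n/(4k)$. ∎
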